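\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title[Conditional distributions under slow mixing]{Non-parametric estimation of conditional distributions for time series with slow mixing and arbitrary return times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the exact condition on the mixing rate and the bandwidth under which the entropy-weighted Nadaraya--Watson estimator of a conditional distribution is asymptotically normal, when the joint densities of up to $r$ covariates are bounded. The classical rate $o(j^{-2})$ is replaced by $o(j^{-r/(r-1)})$. At the bandwidth $n^{-1/5}$ the critical exponent decreases to $2/3$ as $r$ grows, so the mixing coefficients need not be summable. The series need not be stationary or Markov: it has to be stationary and mixing only along its visits to a neighbourhood of the point of interest, and the waiting times between visits may have any distribution. We also obtain a Brownian bridge limit and the limit law of conditional quantiles.
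\end{abstract}
\maketitle

\section{Introduction}
A prediction interval for a time series is read off from the conditional distribution of the next observation. Kernel estimates of this distribution require no moments, which suits them to heavy-tailed data. Their accuracy is judged by a normal approximation, and we ask how much dependence this approximation can bear.

Hall, Wolff and Yao (1999) introduced a weighted Nadaraya--Watson estimator that is a distribution function and has the bias of a local linear fit. Cai (2002) proved its asymptotic normality under the strong mixing rate $\alpha(j)=O(j^{-2-\delta})$. Mathew, Hareesh and Kattumannil (2024) chose the weights by maximum entropy. Their Theorem 3.1 gives the same limit for a stationary series with $\sum j^2\beta(j)^{\delta/(1+\delta)}<\infty$ and $\liminf nh^4>0$. For kernel estimators in general, the weakest strong mixing rate that we know in the literature is $o(j^{-2})$; see Robinson (1983) and Bosq, Merlev\`ede and Peligrad (1999). Kuffner, Lee and Young (2019) put conditions on joint densities of every order and still take an exponent above $2$.

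For nonstationary series, Karlsen and Tj{\o}stheim (2001) and Karlsen, Myklebust and Tj{\o}stheim (2007) treat Markov chains whose return times have a regularly varying tail. Li, Tj{\o}stheim and Gao (2016) allow general Harris chains in a parametric model with errors independent of the chain. Wang and Phillips (2009) and Duffy (2015) treat integrated and nearly integrated processes, under hypotheses that are not comparable with ours. The asymptotic independence of a Gaussian fluctuation and a count of visits is known under regular variation; see Kasahara (1984) and, for dynamical systems, Thomine (2014).

We improve the theorem of Mathew et al.\ in three ways. First, we replace its mixing and bandwidth assumptions by a condition that is necessary and sufficient, over the corresponding class of processes, for every mixing rate and every order $r\ge2$ of bounded joint densities. Already for $r=3$ it admits rates slower than $j^{-2}$. Second, we allow nonstationary series with no Markov property. Their return times may be serially dependent, may depend on the responses, and need no moments or regular variation. Third, under absolute regularity, the same condition gives convergence of the whole estimated distribution function. The form of our condition is inspired by the quantile integral of Doukhan, Massart and Rio (1994).

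Section 2 recalls the estimator, Section 3 states the results, and Section 4 gives examples. The proofs are in the Appendix.

\section{Weighted Nadaraya--Watson estimator}
We observe real pairs $(Y_t,Z_t)$, $1\le t\le n$, and fix a point $y$. For a kernel $K$ and a bandwidth $h=h_n$, put
\[
u_t=(Y_t-y)/h,\qquad G(u)=uK(u),\qquad D_n=\sum_{t=1}^nK(u_t).
\]
Among probability vectors with $\sum p_tG(u_t)=0$, the entropy is largest when $p_t$ is proportional to $e^{\hat\lambda G(u_t)}$, where
\begin{equation}\label{root}
\sum_{t=1}^nG(u_t)e^{\hat\lambda G(u_t)}=0 .
\end{equation}
The left side increases with $\hat\lambda$, and there is a unique root when the $G(u_t)$ take both signs. The estimator of Mathew et al.\ (2024) is then
\[
\widehat F(z|y)=\sum_{t=1}^nw_tI(Z_t\le z),\qquad
w_t=\frac{K(u_t)e^{\hat\lambda G(u_t)}}{\sum_{i=1}^nK(u_i)e^{\hat\lambda G(u_i)}}.
\]
If the $G(u_t)$ do not take both signs, we set $w_t=0$. Theorem \ref{main} and its proof are unchanged if $I(Z_t<z)$ is used throughout.

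\subsection{Conditional quantile estimators}
For $0<\tau<1$, let $q_\tau$ be the $\tau$-quantile of the conditional distribution at $y$. It is estimated by $\hat q_\tau=\inf\{z:\widehat F(z|y)\ge\tau\}$. When $Z_t=Y_{t+1}$, two such estimates form a prediction interval.

\section{Asymptotic Properties}
Let $k_2=\int u^2K(u)\,du$ and $v_0=\int K^2(u)\,du$. We write $\alpha(j)$ for the supremum of $|P(E\cap E')-P(E)P(E')|$ over past and future events that are $j$ steps apart, and $\beta(j)\ge\alpha(j)$ for the coefficient of absolute regularity. Fix an integer $r\ge2$ and a sequence $1\ge a(1)\ge a(2)\ge\cdots$ tending to zero. Our conditions are as follows.

\medskip
\noindent A1. $K$ is a bounded symmetric probability density that vanishes outside $[-1,1]$.

\noindent A2. There are a neighbourhood $A$ of $y$ and finite random integers $1\le t_1<t_2<\cdots$, which include every $t$ with $Y_t\in A$, such that
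\[
(Y_k^*,Z_k^*,T_k)=(Y_{t_k},Z_{t_k},t_{k+1}-t_k),\qquad k\ge1,
\]
is strictly stationary and strongly mixing, at no prescribed rate. The pairs $(Y_k^*,Z_k^*)$ satisfy $\alpha(j)\le a(j)$.

\noindent A3. Near $y$, the variable $Y_1^*$ has a density $f$ that is continuous and positive at $y$. The function $F(z|u)=P(Z_1^*\le z\mid Y_1^*=u)$ has a second derivative $F''(z|y)$ in $u$ at $y$.

\noindent A4. There is a constant $C$ such that $P(|Y^*_{i_1}-y|\le h,\dots,|Y^*_{i_l}-y|\le h)\le Ch^l$ for all $l\le r$, all $i_1<\dots<i_l$ and all $h>0$.

\noindent A5. $h\to0$ and $mh\to\infty$, where $m=m_n$ is an integer median of $\nu=\#\{k:t_k\le n\}$.
\medskip

For a stationary series we take $t_k=k$, so that $m=n$. Condition A4 holds if the joint densities of order at most $r$ are uniformly bounded near $(y,\dots,y)$. Define
\[
R(x)=\#\{j\ge1:\ a(j)>x,\ m\,a(j)\ge j\},\qquad 0<x<1,
\]
and, with $s=r/(r-2)$ ($s=\infty$ if $r=2$),
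\begin{equation}\label{Delta}
\Delta_n=\frac1h\int_0^{h^r}R(x)\,dx+h\,\|R\|_{L^s(h^r,1)} .
\end{equation}
When the weights exist, the error splits exactly as
\[
\widehat F(z|y)-F(z|y)=(v_0/D_n)^{1/2}M_n(z)+B_n(z),
\]
where
\[
M_n(z)=(D_n/v_0)^{1/2}\sum_tw_t\{I(Z_t\le z)-F(z|Y_t)\},\qquad
B_n(z)=\sum_tw_t\{F(z|Y_t)-F(z|y)\}.
\]

\begin{theorem}\label{main}
Assume A1--A5 and $\Delta_n\to0$. Then the weights exist with probability tending to one, $D_n/(\nu h)\to f(y)$ in probability, and
\[
M_n(z)\Rightarrow N\big(0,F(z|y)\{1-F(z|y)\}\big),\qquad
B_n(z)=\tfrac12h^2k_2F''(z|y)+o_p(h^2).
\]
In particular, if $mh^5=O(1)$, then
\[
\sqrt{D_n}\,\big\{\widehat F(z|y)-F(z|y)-\tfrac12h^2k_2F''(z|y)\big\}
\Rightarrow N\big(0,v_0F(z|y)\{1-F(z|y)\}\big).
\]
\end{theorem}

The norming $D_n$ is observable. We do not require $\nu/m$ to have a limit law. A particular process may give a normal limit without $\Delta_n\to0$, but the condition cannot be weakened for the class, even under stationarity and absolute regularity.

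\begin{theorem}\label{converse}
Fix $r$, $a(\cdot)$, a kernel satisfying A1, and bandwidths with $h\to0$ and $nh\to\infty$. Suppose that $\Delta_n$, computed with $m=n$, does not tend to zero. Then there is a strictly stationary process with $\beta(j)\le a(j)$ such that
\begin{enumerate}
\item[(i)] $Y_t$ is uniform on $[y-1,y+1]$, and $Z_t$ is standard Cauchy and independent of $Y_t$;
\item[(ii)] the joint densities of up to $r$ of the $Y_t$ are uniformly bounded;
\item[(iii)] $B_n(0)=0$, but $M_n(0)$ does not converge in law to $N(0,1/4)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{poly}
Assume A5. If $a(j)=o(j^{-r/(r-1)})$, then $\Delta_n\to0$. If $a(j)\asymp j^{-b}$ with $0<b\le r/(r-1)$, then $\Delta_n\to0$ if and only if
\[
h\,m^{\gamma}\to0,\qquad\text{where }\ \gamma=\frac{1-b(1-2/r)}{1+b}.
\]
\end{corollary}

The assumptions of Mathew et al.\ give A1--A5 with $t_k=k$, $r=2$ and $a(j)=O(j^{-3})$, after rescaling the kernel. Their expansion is therefore a special case of Theorem \ref{main}. Since $\gamma<1$, every polynomial mixing rate admits some bandwidths. For $h\asymp m^{-1/5}$, which balances bias and variance, normality holds throughout the class $\alpha(j)=O(j^{-b})$ exactly when
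\[
b>b_r=\min\Big\{\frac r{r-1},\frac{2r}{3r-5}\Big\}:\qquad
\begin{array}{c|cccccc}
r&2&3&4&5&6&\to\infty\\\hline
b_r&2&3/2&8/7&1&12/13&\to2/3
\end{array}
\]

The next two results each use one further condition.

\medskip
\noindent A6. The pairs $(Y_k^*,Z_k^*)$ satisfy $\beta(j)\le a(j)$. The function $F(\cdot|y)$ is continuous, and $F(z|\cdot)$ is continuous at $y$ for every $z$.

\noindent A7. Near $(q_\tau,y)$, $F(z|u)$ has a derivative $f(z|u)$ in $z$, which is continuous and positive at $(q_\tau,y)$.

\begin{theorem}\label{process}
Under the conditions of Theorem \ref{main} and A6, $M_n\Rightarrow\mathbb B^0(F(\cdot|y))$ in $\ell^\infty(\mathbb R)$, where $\mathbb B^0$ is a Brownian bridge.
\end{theorem}

Thus $(D_n/v_0)^{1/2}\sup_z|\widehat F(z|y)-F(z|y)|$ has the Kolmogorov limit law if $mh^5\to0$ and $F''(z|u)$ is bounded for all $z$ and all $u$ near $y$.

\begin{theorem}\label{quant}
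Assume the conditions of Theorem \ref{main} at $z=q_\tau$, A7 and $mh^5=O(1)$. Then
\[
\sqrt{D_n}\,\Big\{\hat q_\tau-q_\tau+\frac{h^2k_2F''(q_\tau|y)}{2f(q_\tau|y)}\Big\}
\Rightarrow N\Big(0,\frac{v_0\tau(1-\tau)}{f(q_\tau|y)^2}\Big).
\]
\end{theorem}

\section{Examples}
\emph{Persistent volatility.} Let $Y_t=V_te_t$ and $Z_t=Y_{t+1}$. Here the $e_t$ are independent Cauchy variables, and $V_t\in\{1,2\}$ is an independent stationary sequence with strong mixing coefficients $O(j^{-b})$. Conditioning on $(V_t)$ shows that A3 holds and that A4 holds for every $r$. Theorem \ref{main} therefore applies to all bandwidths satisfying A5 if $b>1$, and to $h\asymp n^{-1/5}$ if $b>2/3$.

\emph{A random walk observed with dependent noise.} Let $X_t$ be any recurrent random walk on $\mathbb Z$ with $X_1=0$. Its steps need not belong to a domain of attraction. Let $\eta_t\in(0,1)$ be the logistic transform of the preceding series, independent of the walk. Put $Y_t=X_t+\eta_t$, $Z_t=Y_{t+1}$ and $A=(0,1)$, and let the $t_k$ be the zeros of the walk. The triples in A2 are stationary, because the excursions are i.i.d.\ and $\eta$ is stationary. Given the walk, past and future events that are $j$ visits apart have covariance at most $\alpha_\eta(j-1)$. Their conditional probabilities depend on disjoint sets of excursions, and so are independent. Hence A2--A4 hold for $y\in A$ with $a(j)=O(j^{-b})$, and the conclusions of the first example hold with $m$ in place of $n$.

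\section*{Appendix}
We use four known facts. In the first three, $\alpha$ and $\beta$ are the coefficients between the two $\sigma$-fields concerned. The couplings use an auxiliary independent uniform variable.
\begin{enumerate}
\item[(F1)] $|\Cov(X,X')|\le4\int_0^\alpha Q_XQ_{X'}$, where $Q_X$ is the non-increasing quantile function of $|X|$ (Rio, 2017, Theorem 1.1).
\item[(F2)] If $|X|\le b$ and $\mathcal A$ is a $\sigma$-field, there is a copy $X^*$ of $X$, independent of $\mathcal A$, with $E|X-X^*|\le4b\alpha$ (Rio, 2017, Lemma 5.2).
\item[(F3)] For a random vector $X$ there is such a copy with $P(X\ne X^*)\le\beta$ (Berbee, 1979).
\item[(F4)] If complex variables $\zeta_1,\dots,\zeta_l$ with $|\zeta_i|\le1$ depend on successive blocks at distance at least $g$, then $|E\prod\zeta_i-\prod E\zeta_i|\le16\,l\,\alpha(g)$ (Volkonskii and Rozanov, 1959).
\end{enumerate}

Call a non-increasing function $Q$ on $(0,1)$ \emph{admissible} if $0\le Q\le1/h$ and $\int Q^r\le1$.

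\begin{Lemma}\label{dual}
Every admissible $Q$ satisfies $h\int RQ^2\le\Delta_n$. Some admissible $Q$ satisfies $h\int RQ^2\ge\Delta_n/2$.
\end{Lemma}

\begin{proof}
For the upper bound, use $Q\le1/h$ on $(0,h^r)$ and H\"older's inequality on $(h^r,1)$. The choice $Q=h^{-1}I_{(0,h^r)}$ gives the first term of \eqref{Delta}, which dominates the second when $r=2$. For $r>2$, put $\bar R(x)=R(\max(x,h^r))$ and, unless $\bar R=0$, take $Q=(\bar R/\|\bar R\|_s)^{s/r}$. Then $\int Q^r=1$. Since $Q$ is non-increasing and constant on $(0,h^r)$, also $Q\le1/h$. Finally $\int RQ^2\ge\int\bar RQ^2=\|\bar R\|_s$, which gives the second term.
\end{proof}

In Lemmas \ref{ip}--\ref{chain} we assume the conditions of Theorem \ref{main}. Put $\sigma=\sqrt{mh}$, and let $J$ be an arbitrary fixed positive integer. Let $\Psi$ be the class of measurable functions with $|\psi(u,z)|\le I(|u-y|\le h)$, and write
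\[
S_l(\psi)=\sum_{k\le l}\{\psi(Y_k^*,Z_k^*)-E\psi\}.
\]

\begin{Lemma}\label{ip}
(i) $\sup_{\psi\in\Psi}E\max_{l\le Jm}|S_l(\psi)|=O(\sigma)$.

(ii) If $\psi=\psi_n\in\Psi$ and $E\psi^2/h\to v\ge0$, then $S_{\lfloor m\cdot\rfloor}(\psi)/\sigma\Rightarrow\sqrt v\,\mathbb B$ on $[0,J]$, where $\mathbb B$ is a Brownian motion.
\end{Lemma}

\begin{proof}
We use Bernstein's blocking method. All estimates are uniform in $\psi$. Let $N_l$ count the $k\le l$ with $|Y_k^*-y|\le h$. By A4, its factorial moments satisfy
\begin{equation}\label{fact}
E\{N_l(N_l-1)\cdots(N_l-i+1)\}\le C(lh)^i,\qquad i\le r.
\end{equation}
Also $\max_{k\le l}|S_k(\psi)|\le N_l+Clh$.

\emph{Block lengths.} Let $L=\#\{j\ge1:m\,a(j)\ge j\}$, and put
\[
d_1=\sigma^{(r-2)/(r-1)}/h,\qquad d=\max(\sigma,d_1).
\]
Then $d\to\infty$, $d=o(m)$ and, for large $n$, $dh\le\sigma$. If $L\ge1$, then $R=L$ on $(0,L/m)$. Lemma \ref{dual} with $Q=\min\{1/h,(m/L)^{1/r}\}I_{(0,L/m)}$ gives
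\[
\Delta_n\ge\min\{(L/\sigma)^2,(L/d_1)^{2-2/r}\}.
\]
Hence $q=L+1$ is $o(d)$. Choose integers $\kappa\to\infty$ so slowly that $p=\kappa q=o(d)$ and $\kappa(\Delta_n+h)\to0$. Since $m\,a(q)<q$,
\begin{equation}\label{gap}
(m/p)\,a(q)\le1/\kappa\to0 .
\end{equation}

\emph{Variances.} We claim that
\begin{equation}\label{var}
\Var S_l(\psi)=l\{E\psi^2+o(h)\}\qquad\text{uniformly in }l\le p.
\end{equation}
The gain over the rate $j^{-2}$ comes from applying (F1) to sums of about $1/h$ terms. Fix $\epsilon\in(0,1)$ and cut $\{1,\dots,l\}$ into pieces of length $\ell=\lfloor\epsilon/h\rfloor$, the last possibly shorter. By A4, distinct indices in the same or adjacent pieces contribute at most $Cl\ell h^2\le C\epsilon lh$ to the variance.

By \eqref{fact}, $EN_\ell^r\le C$, and $N_\ell\le1/h$. So the quantile function of the sum over a piece is at most $CQ$, for one admissible $Q$. Put $\Gamma(i)=\int_0^{a(i)}Q^2$, which is non-increasing and at most $1$. Non-adjacent pieces exist only if $l>2\ell$. By (F1), they contribute at most
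\[
\frac{Cl}{\ell}\sum_{1\le j\le p/\ell}\Gamma(j\ell)
\le\frac{Cl}{\ell^2}\sum_{i\le p}\Gamma(i)
\le\frac{Cl\kappa}{\ell^2}\Big(\int RQ^2+1\Big)
\le\frac{Clh}{\epsilon^2}\,\kappa(\Delta_n+h).
\]
Letting $n\to\infty$ and then $\epsilon\to0$ proves \eqref{var}.

\emph{Lindeberg's condition.} Let $H=N_p+Cph$ be the envelope of a block of length $p$. For every $\delta>0$,
\begin{equation}\label{lind}
(m/p)\,E\{H^2I(H>\delta\sigma)\}=o(\sigma^2).
\end{equation}
Indeed $ph=o(\sigma)$, so for large $n$ the event $H>\delta\sigma$ forces $N_p\ge H/2>\delta\sigma/2\ge2r$. If $d=\sigma$, this is impossible, because $p=o(\sigma)$. If $d=d_1$, then by \eqref{fact} the left side of \eqref{lind} is at most
\[
C_\delta(m/p)(ph)^r\sigma^{2-r}=C_\delta\,\sigma^2(p/d)^{r-1}.
\]

\emph{Coupling.} Cover $[1,Jm]$ by $O(m/p)$ blocks of alternating lengths $p$ and $q$. By \eqref{lind}, the largest of their envelopes is $o(\sigma)$ in $L^2$, so incomplete blocks may be ignored. Clip the block sums to $[-\sigma,\sigma]$ and recentre them. By \eqref{lind} again, this changes them by $o(\sigma)$ in total $L^1$ norm, and changes the sum of their variances by $o(\sigma^2)$.

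Apply (F2) successively to the long blocks, and separately to the short blocks. Each family is replaced by an i.i.d.\ family at a total $L^1$ cost $O(\sigma a(q)m/p)$, which is $o(\sigma)$ by \eqref{gap}. By \eqref{var} and Doob's inequality, the maximal partial sums of the long and short blocks have expectations $O(\sigma)$ and $o(\sigma)$. This proves (i). The functional central limit theorem for independent arrays, with \eqref{var} and \eqref{lind}, proves (ii).
\end{proof}

\begin{Lemma}\label{index}
The laws of $\nu/m$ are tight in $(0,\infty)$. In the situation of Lemma \ref{ip}(ii), $S_\nu(\psi)/\sqrt{\nu h}\Rightarrow N(0,v)$.
\end{Lemma}

\begin{proof}
\emph{Reduction to finitely many blocks.} Choose $g\to\infty$ so slowly that $T_1+\dots+T_g=o_p(m)$. In particular $g=o(m)$. Fix an integer $M\ge6$ and put $b=\lfloor m/M\rfloor$. For $j\ge1$, let
\[
\ell_j=\sum_{(j-1)b<k\le jb-g}T_k,\qquad U_j=\{S_{jb-g}(\psi)-S_{(j-1)b}(\psi)\}/\sigma,
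\]
and let $\nu'=\min\{j:\ell_1+\dots+\ell_j>n\}$. For fixed $j$, the time $t_1$ and the omitted $T_k$ add up to $o_p(m)$, whereas $\ell_{j+1}\ge b-g$. So, with probability tending to one,
\[
\ell_1+\dots+\ell_j\le t_{jb+1}\le\ell_1+\dots+\ell_{j+1}.
\]
Since $\nu\le jb$ exactly when $t_{jb+1}>n$, it follows that, with probability tending to one,
\begin{equation}\label{sand}
|\min(\nu/m,J)-\min(\nu'/M,J)|\le3/M .
\end{equation}

\emph{Decoupling.} Let $(\tilde\ell_j,\tilde U_j)$ be i.i.d.\ copies of $(\ell_1,U_1)$, with passage index $\tilde\nu$. For fixed $0\le j\le l$ and fixed real $\theta_1,\dots,\theta_l$, we claim that
\begin{equation}\label{dec}
E\big\{e^{i\sum\theta_kU_k}I(\nu'>j)\big\}-E\big\{e^{i\sum\theta_k\tilde U_k}I(\tilde\nu>j)\big\}\to0 .
\end{equation}
For $j=0$ this is (F4). Otherwise, breaking ties by independent randomization, write each $\ell_k$ as a non-decreasing function of a uniform variable $V_k$. The event $\nu'>j$ says that $(V_1,\dots,V_j)$ lies in a set $\mathcal D_n$ that is closed under decreasing coordinates.

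Divide the unit cube into $N^j$ equal half-open cubes. These form at most $jN^{j-1}$ chains in the direction $(1,\dots,1)$. In each chain at most one cube meets both $\mathcal D_n$ and its complement. By (F4), the analogue of \eqref{dec} holds for each cube, also with all $\theta_k=0$. So the upper limit of the modulus in \eqref{dec} is at most $2j/N$, and $N$ is arbitrary.

\emph{Tightness.} Let $\mu=E\tilde\nu<\infty$. Wald's identity gives $\mu E\min(\tilde\ell_1/n,1)\le2$. Since $I(\tilde\nu\le j)\le\sum_{k\le j}\min(\tilde\ell_k/n,1)$, we have
\begin{equation}\label{wald}
P(\tilde\nu\le j)\le2j/\mu,\qquad P(\tilde\nu\ge j)\le\mu/j .
\end{equation}
As $m$ is a median of $\nu$, \eqref{sand} and \eqref{dec} show that the events $\tilde\nu\ge M-3$ and $\tilde\nu\le M+3$ both have probability at least $1/2-o(1)$. Hence $M/5\le\mu\le7M$ for large $n$. Using \eqref{sand}--\eqref{wald} once more and letting $M\to\infty$, we get $\limsup P(\nu/m\notin(1/J,J))\le17/J$.

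\emph{Independence.} Along a subsequence, let $(\nu/m,S_{\lfloor m\cdot\rfloor}(\psi)/\sigma)\Rightarrow(\Theta,\sqrt v\,\mathbb B)$. We show that the two components are independent. Let $\tilde\nu_j\ge\tilde\nu$ be the passage index when $\tilde\ell_j$ is replaced by $0$. It exceeds by at most one the passage index of the sequence with the $j$th term deleted, whose mean is $\mu$. Therefore
\begin{equation}\label{infl}
E|\tilde\nu_j-\tilde\nu|\le1 .
\end{equation}

Let $\varphi:[0,\infty)\to[0,1]$ be Lipschitz and constant on $[J,\infty)$. Take finitely many times $x_k\in[0,J]$ and real numbers $c_k$. For $j\le JM$, put $\theta_j=\sum_kc_kI(j\le x_kM)$ and $\zeta_j=e^{i\theta_j\tilde U_j}$. Then
\[
\prod_j\zeta_j-\prod_jE\zeta_j=\sum_j\Big(\prod_{l<j}\zeta_l\Big)(\zeta_j-E\zeta_j)\prod_{l>j}E\zeta_l .
\]
The $j$th summand, multiplied by $\varphi(\tilde\nu_j/M)$, has mean zero. So \eqref{infl} gives, for every $\delta>0$,
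\[
\Big|\Cov\Big(\varphi(\tilde\nu/M),\prod_j\zeta_j\Big)\Big|
\le J\delta\operatorname{Lip}(\varphi)+2JM\max_jP(|\zeta_j-E\zeta_j|>\delta).
\]
By Lemma \ref{ip}, $\tilde U_j\Rightarrow N(0,v/M)$. So the upper limit in $n$ of the last maximum is $o(1/M)$ as $M\to\infty$. The same lemma gives $\sum_j\theta_jU_j=\sum_kc_kS_{\lfloor x_kM\rfloor b}(\psi)/\sigma+o_p(1)$. Now use \eqref{dec} and \eqref{sand}, and let $n\to\infty$, $M\to\infty$ and $\delta\to0$ in turn. We obtain
\[
\Cov\big(\varphi(\Theta),e^{i\sqrt v\sum c_k\mathbb B(x_k)}\big)=0,
\]
which proves the independence. Every subsequential limit of $S_\nu(\psi)/\sqrt{\nu h}$ is thus of the form $\sqrt v\,\mathbb B(\Theta)/\sqrt\Theta$, and has the law $N(0,v)$.
\end{proof}

\begin{Lemma}\label{chain}
Assume also A6. There are events $\Omega_n$ with $P(\Omega_n)\to1$ such that the following holds uniformly over families $(\psi_z)\subset\Psi$ that are non-negative, non-decreasing and right-continuous in $z$. For each fixed $k_0\ge2$ there is a partition of $\mathbb R$ into at most $C2^{k_0}$ intervals $c$, on each of which $F(\cdot|y)$ varies by at most $2^{-k_0}$, with
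\[
E\Big\{I_{\Omega_n}\max_{l\le Jm}\max_c\sup_{z,z'\in c}|S_l(\psi_z-\psi_{z'})|\Big\}\le\sigma\{Ck_02^{-k_0/2}+o(1)\}.
\]
Moreover $E\{I_{\Omega_n}\max_{l\le Jm}\sup_z|S_l(\psi_z)|\}=O(\sigma)$.
\end{Lemma}

\begin{proof}
Take $N=\lceil Jm/p\rceil$ consecutive blocks of length $p$, with $p$ as in Lemma \ref{ip}. By (F3) and \eqref{gap}, on an event $\Omega_n$ of probability tending to one, the odd blocks coincide with i.i.d.\ blocks, and so do the even blocks. Incomplete blocks are negligible as before. It therefore suffices to treat the partial sums of $N$ independent copies of $\zeta(z)=S_p(\psi_z)/\sigma$.

If $z_0<\dots<z_l$, every signed sum $\sum_i\pm(\psi_{z_i}-\psi_{z_{i-1}})$ belongs to $\Psi$. Averaging \eqref{var} over the signs gives $N\sum_iE\{\zeta(z_i)-\zeta(z_{i-1})\}^2\le C$. Let $V_0(z)$ be the supremum of this expression over all choices with $z_l\le z$, and put
\[
V(z)=V_0(z)+E\psi_z/h+F(z|y).
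\]
Then $V$ is bounded and non-decreasing, and $NE\{\zeta(z')-\zeta(z)\}^2\le|V(z')-V(z)|$.

The cells of level $k$ are the inverse images under $V$ of the dyadic intervals of length $2^{-k}$. There are at most $C2^k$ of them. Choose a point $\pi_kz$ in the cell of $z$, depending only on the cell, and let $O_k(z)$ be the oscillation of $\zeta$ on that cell. The process $\zeta$ is a non-decreasing process minus its mean. For large $n$ the mean increases by at most $ph2^{-k}/\sigma\le2^{-k}$ on a cell. Hence $O_k\le|\xi|+2^{-k}$, where $\xi$ is the total increment of $\zeta$ within the cell, and $NE\xi^2\le2^{-k}$. With $b_k=2^{-k/2}$ and $k\ge2$, this yields
\begin{equation}\label{osc}
NE\{O_k^2I(O_k>b_k)\}\le4\cdot2^{-k}.
\end{equation}

We now use the adaptive truncation of Ossiander (1987). Let $k^*(z)\le\infty$ be the first $k\ge k_0$ with $O_k(z)>b_k$. Then
\[
\zeta(z)-\zeta(\pi_{k_0}z)=\sum_{k>k_0}\{\zeta(\pi_kz)-\zeta(\pi_{k-1}z)\}I(k^*\ge k)
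+\sum_{k\ge k_0}\{\zeta(z)-\zeta(\pi_kz)\}I(k^*=k).
\]
The left side has mean zero, so every term may be centred. The term $k=k_0$ is bounded by $(2H/\sigma)I(2H>b_{k_0}\sigma)$, and contributes $o(1)$ by \eqref{lind}.

Let $k>k_0$. The term in the first sum and the envelope $O_kI(k^*=k)$ of the term in the second sum depend on $z$ only through its cell of level $k$. Both are bounded by $b_{k-1}$ and have second moment at most $C2^{-k}/N$. By \eqref{osc}, the envelope has mean at most $Cb_k/N$. Bernstein's inequality for maximal partial sums, applied to the $C2^k$ cells, bounds the expected contribution of level $k$ by $C(kb_k+\sqrt{k2^{-k}})$. Summing over $k$ proves the first assertion. The second follows by taking $k_0=2$ and using Lemma \ref{ip}(i).
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}.}
For large $n$, the interval $[y-h,y+h]$ lies in $A$. All sums below are then sums over the first $\nu$ pairs $(Y_k^*,Z_k^*)$. By Lemma \ref{ip}(i), the tightness of $\nu/m$ and A3, every bounded measurable $\phi$ vanishing outside $[-1,1]$ satisfies
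\begin{equation}\label{lln}
\frac1{\nu h}\sum_{t\le n}\phi(u_t)\xrightarrow{p}f(y)\int\phi .
\end{equation}
Since $\int G=0$, we have $\int Ge^{-\delta G}<0<\int Ge^{\delta G}$ for every $\delta>0$. So \eqref{root} has its root in $(-\delta,\delta)$ with probability tending to one, and $\hat\lambda=o_p(1)$. Consequently both $D_n$ and the denominator of $w_t$ equal $\nu h\{f(y)+o_p(1)\}$, and $\sum w_tu_t^2\to k_2$ in probability. By \eqref{root}, $\sum w_tu_t=0$. Taylor's formula now gives the expansion of $B_n(z)$.

Write $\varepsilon_t=I(Z_t\le z)-F(z|Y_t)$, and let $\phi\varepsilon$ denote the function of $(Y_t,Z_t)$ with value $\phi(u_t)\varepsilon_t$. It has mean zero at $(Y_1^*,Z_1^*)$. When $|\hat\lambda|\le1$ and $\nu\le Jm$,
\begin{equation}\label{series}
\Big|\sum_tK(u_t)\{e^{\hat\lambda G(u_t)}-1\}\varepsilon_t\Big|
\le|\hat\lambda|\sum_{j\ge1}\frac1{j!}\max_{l\le Jm}|S_l(KG^j\varepsilon)| .
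\end{equation}
By Lemma \ref{ip}(i), the series has expectation $O(\sigma)$. So the left side is $o_p(\sigma)$, and
\[
M_n(z)=\frac{S_\nu(K\varepsilon)}{\sqrt{\nu hf(y)v_0}}+o_p(1).
\]
Finally $E(K\varepsilon)^2/h\to f(y)v_0F(z|y)\{1-F(z|y)\}$, and Lemma \ref{index} applies.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{converse}.}
We superimpose rare episodes, during which the series visits the vicinity of $y$ more often and the responses share a sign. The episodes follow the infinite-server scheme that Cox (1984) used to model long memory.

\emph{Choice of parameters.} By Lemma \ref{dual} and rescaling, there is $c_0\in(0,1]$ such that, along a subsequence, an admissible $Q$ has $h\int RQ^2=c_0$. Let $L$ be as in Lemma \ref{ip}, so that $1\le L\le n\,a(L)$ and hence $L=o(n)$. On $(0,a(L))$ we have $R=L$. Replacing $Q^2$ by its average on this interval preserves admissibility and the integral. By monotonicity, we then have $\max\{x,a(L)\}\,hR(x)Q(x)^2\le1$. As $R\le n\,a(L)$, it follows that
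\begin{equation}\label{size}
(hQR)^2\le nh .
\end{equation}

For fixed $e>0$, we have $h\int_e^1RQ^2\le h\,\#\{j:a(j)>e\}\to0$. We can therefore choose recursively sample sizes $n_i$, with associated $h_i$, $R_i$, $Q_i$, and numbers $1=e_1>e_2>\dots\to0$, such that $h_1\le1$, $h_{i+1}\le h_i/(i+1)$ and
\begin{equation}\label{mass}
c_0/2\le h_i\int_{E_i}R_iQ_i^2\le1,\qquad E_i=(e_{i+1},e_i).
\end{equation}
Put $W_i=\{u:h_{i+1}<|u-y|\le h_i\}$, whose length is $|W_i|\ge h_i$.

\emph{The process.} Independently for each level $i$ and each starting time $t\in\mathbb Z$, take a Poisson process of marks $x\in E_i$ with intensity $dx/\{4(R_i(x)+1)\}$. Each point is an \emph{episode}. It covers the times $t,\dots,t+R_i(x)$, carries an independent fair sign, and \emph{claims} each time that it covers independently with probability $h_iQ_i(x)$. The expected number of episodes covering a given time is at most $1/4$.

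A time is \emph{captured} if exactly one episode claims it. Let $\rho_i$ be the probability that a given time is captured at level $i$. Then $\rho_i\le\frac14h_i\int_{E_i}Q_i\le\frac14h_i\sqrt{e_i}$, and $\rho=\sum\rho_i\le1/4$. Hence
\[
(1-\rho)f_0=\tfrac12I_{[y-1,y+1]}-\sum_i\rho_iI_{W_i}/|W_i|
\]
defines a bounded probability density $f_0$, with $(1-\rho)f_0(u)\to1/2$ as $u\to y$.

If $t$ is captured at level $i$, draw $Y_t$ uniformly from $W_i$ and give $Z_t$ the sign of the episode. Otherwise draw $Y_t$ from $f_0$ and give $Z_t$ a fresh fair sign. The $|Z_t|$ are i.i.d.\ absolute Cauchy variables, independent of everything else. This process is strictly stationary and satisfies (i). In particular $B_n(0)=0$.

\emph{Mixing.} An episode can cover both $0$ and $j$ only if $R_i(x)\ge j$, which implies $x<a(j)$. The $E_i$ are disjoint, so such an episode exists with probability at most $a(j)/4$. Deleting these episodes makes the observations at times $t\le0$ independent of those at times $t\ge j$. Comparing the joint law and the two marginal laws in total variation gives $\beta(j)\le3a(j)/4$. The same argument applies to the indicators of capture.

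\emph{Joint densities.} Given the starting times and marks, the $Y_t$ are independent. The conditional density of $Y_t$ is at most $\|f_0\|_\infty+\sum_i\Lambda_{i,t}I_{W_i}$, where $\Lambda_{i,t}$ is the sum of $Q_i(x)$ over the episodes of level $i$ that cover $t$. The $l$th cumulant of $\Lambda_{i,t}$ is $\frac14\int_{E_i}Q_i^l\le1$ for $l\le r$. Thus $E\Lambda_{i,t}^r\le C$. The $W_i$ are disjoint, so H\"older's inequality gives (ii).

\emph{Failure of the limit.} Let $n=n_i$ and $h=h_i$. The expected number of captured observations in $[y-h,y+h]$ is $n\sum_{l\ge i}\rho_l=o(nh)$. By the ergodic theorem, the number of uncaptured observations is $(1-\rho)n\{1+o_p(1)\}$, and their covariates are conditionally i.i.d.\ with density $f_0$. So \eqref{lln} holds with $\nu=n$ and $f(y)=1/2$, and $\hat\lambda=o_p(1)$ as before.

Let $\Pi$ be the sum of $K(u_t)K(u_{t'})$ over the ordered pairs $t\ne t'$ captured by a common episode of level $i$ that starts in $[1,n/2]$. Since $L=o(n)$, these episodes end before $n$. An episode with mark $x$ claims on average $(R_i+1)R_i(hQ_i)^2$ ordered pairs. Given that episode, the others still form the same Poisson process, so two given times avoid them with probability at least $1/2$. Also $EK(u_t)\to1/2$ when $Y_t$ is uniform on $W_i$. By \eqref{mass},
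\[
E\Pi\ge cn\int_{E_i}R_i(hQ_i)^2\ge c'nh .
\]

On the other hand $\Pi\le\|K\|_\infty^2\Pi'$, where $\Pi'$ counts the ordered pairs claimed by each of these episodes. The variable $\Pi'$ is compound Poisson with mean at most $nh$. The binomial factorial moments, \eqref{size} and \eqref{mass} give
\[
\Var\Pi'\le Cn\int_{E_i}R_i(hQ_i)^2\{1+(hQ_iR_i)^2\}\le C(nh)^2 .
\]
By the Paley--Zygmund inequality, $P(\Pi\ge c''nh)\ge c''$ for some $c''>0$.

Given everything except the signs, $\xi_n=2M_n(0)$ is a linear combination of independent fair signs. The weights are non-negative, so its conditional variance $V$ satisfies
\[
V\ge\{1+o_p(1)\}\{1+\Pi/(v_0D_n)\}.
\]
Hence $\bar V=\min(V,2)$ has $\liminf E\bar V>1$. The conditional fourth moment of $\xi_n$ is at most $3V^2$. Applying $\min(x,T)\ge x-x^2/T$ to $x=\bar V\xi_n^2/V\le\xi_n^2$, with $x=0$ if $V=0$, we get
\[
E\min(\xi_n^2,T)\ge E\bar V-12/T .
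\]
For a large fixed $T$, the lower limit of the right side exceeds $1$. This is impossible if $\xi_n\Rightarrow N(0,1)$.\qed

\medskip
\noindent\textbf{Proof of Corollary \ref{poly}.}
In the first case, $R(x)\le\#\{j:a(j)>x\}=o(x^{-(r-1)/r})$ as $x\to0$. The integral in \eqref{Delta} is then $o(h)$, and the norm is $o(1/h)$.

In the second case, $L\asymp m^{1/(1+b)}$ and $R(x)\asymp\min(x^{-1/b},L)$ for small $x$. Since $b<s$, Lemma \ref{dual} and H\"older's inequality give
\[
\Delta_n\le2h\|R\|_{L^s(0,1)}\le ChL^{1-b/s}\le Chm^\gamma .
\]
Conversely, take $x_0=\max(L^{-b},h^r)$ and $Q=x_0^{-1/r}I_{(0,x_0)}$. Then
\[
\Delta_n\ge chx_0^{1/s-1/b}\ge c\min(hm^\gamma,h^{r-1-r/b})\ge c\min(hm^\gamma,1).\qed
\]

\medskip
\noindent\textbf{Proof of Theorem \ref{process}.}
Each function $\phi\varepsilon$ is a linear combination of the four monotone families $\phi^\pm(u_t)I(Z_t\le z)$ and $\phi^\pm(u_t)F(z|Y_t)$. By Lemma \ref{chain}, the left side of \eqref{series} is therefore $o_p(\sigma)$ uniformly in $z$. It remains to treat $\mathbb S_n(z)=S_\nu(K\varepsilon)/\sqrt{\nu hf(y)v_0}$.

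By A6 and P\'olya's theorem, $F(\cdot|u)\to F(\cdot|y)$ uniformly as $u\to y$. Lemma \ref{index} and the Cram\'er--Wold device then give $(\mathbb S_n(z_{n,i}))_i\Rightarrow(\mathbb B^0(x_i))_i$ for any finitely many sequences with $F(z_{n,i}|y)\to x_i$.

Take the common refinement of the partitions of Lemma \ref{chain} for the two families that make up $K\varepsilon$, and choose a point in each cell. Suppose $|F(z|y)-F(z'|y)|\le2^{-k_0}$. Then $|\mathbb S_n(z)-\mathbb S_n(z')|$ is at most two oscillations within cells, plus an increment between chosen points whose values of $F(\cdot|y)$ differ by at most $3\cdot2^{-k_0}$. The oscillations are controlled by Lemma \ref{chain} and the tightness of $\nu/m$. Along subsequences, the largest such increment converges in law to a variable bounded by the modulus of continuity of $\mathbb B^0$ at $3\cdot2^{-k_0}$. Letting $k_0\to\infty$ proves asymptotic equicontinuity, and hence the theorem.\qed

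\medskip
\noindent\textbf{Proof of Theorem \ref{quant}.}
We follow the inversion argument of Ghosh (1971). Fix $x$ and put $z_n=q_\tau+x/\sigma$. By A7,
\[
\sigma\sum_tw_t\{F(z_n|Y_t)-F(q_\tau|Y_t)\}\xrightarrow{p}xf(q_\tau|y).
\]
The bound \eqref{series} and Lemma \ref{index} with $v=0$ give $M_n(z_n)-M_n(q_\tau)=o_p(1)$. Put $X_n=\sigma\{\widehat F(q_\tau|y)-\tau\}$, which is $O_p(1)$. Then
\[
\sigma\{\widehat F(z_n|y)-\tau\}=X_n+xf(q_\tau|y)+o_p(1).
\]
The left side is non-negative exactly when $\sigma(\hat q_\tau-q_\tau)\le x$. Using this on a fine finite grid of values of $x$, we obtain $\sigma(\hat q_\tau-q_\tau)=-X_n/f(q_\tau|y)+o_p(1)$. Multiply by $\sqrt{D_n}/\sigma=O_p(1)$ and apply Theorem \ref{main}.\qed

\begin{thebibliography}{99}\small
\bibitem{Be} Berbee, H. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Math. Centre Tracts 112.
\bibitem{BMP} Bosq, D., Merlev\`ede, F. and Peligrad, M. (1999). Asymptotic normality for density kernel estimators in discrete and continuous time. \emph{J. Multivariate Anal.} 68.
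\bibitem{Cai} Cai, Z. (2002). Regression quantiles for time series. \emph{Econometric Theory} 18.
\bibitem{Cox} Cox, D. R. (1984). Long-range dependence: a review. In \emph{Statistics: An Appraisal}. Iowa State Univ. Press.
\bibitem{DMR} Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30.
\bibitem{Du} Duffy, J. A. (2015). Asymptotic theory for kernel estimators under moderate deviations from a unit root, with an application to the asymptotic size of nonparametric tests. arXiv:1509.05017.
\bibitem{Gh} Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. \emph{Ann. Math. Statist.} 42.
\bibitem{HWY} Hall, P., Wolff, R. C. L. and Yao, Q. (1999). Methods for estimating a conditional distribution function. \emph{J. Amer. Statist. Assoc.} 94.
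\bibitem{KMT} Karlsen, H. A., Myklebust, T. and Tj{\o}stheim, D. (2007). Nonparametric estimation in a nonlinear cointegration type model. \emph{Ann. Statist.} 35.
\bibitem{KT} Karlsen, H. A. and Tj{\o}stheim, D. (2001). Nonparametric estimation in null recurrent time series. \emph{Ann. Statist.} 29.
\bibitem{Ka} Kasahara, Y. (1984). Limit theorems for L\'evy processes and Poisson point processes and their applications to Brownian excursions. \emph{J. Math. Kyoto Univ.} 24.
\bibitem{KLY} Kuffner, T. A., Lee, S. M.-S. and Young, G. A. (2019). Block bootstrap optimality for density estimation with dependent data. arXiv:1909.02662.
\bibitem{LTG} Li, D., Tj{\o}stheim, D. and Gao, J. (2016). Estimation in nonlinear regression with Harris recurrent Markov chains. \emph{Ann. Statist.} 44.
\bibitem{MHK} Mathew, D. C., Hareesh, G. and Kattumannil, S. K. (2024). Non-parametric estimation of conditional quantiles for time series with heavy tails. arXiv:2407.15564.
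\bibitem{Os} Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Ann. Probab.} 15.
\bibitem{Rio} Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
\bibitem{Ro} Robinson, P. M. (1983). Nonparametric estimators for time series. \emph{J. Time Series Anal.} 4.
\bibitem{Th} Thomine, D. (2014). A generalized central limit theorem in infinite ergodic theory. \emph{Probab. Theory Related Fields} 158.
\bibitem{VR} Volkonskii, V. A. and Rozanov, Yu. A. (1959). Some limit theorems for random functions I. \emph{Theory Probab. Appl.} 4.
\bibitem{WP} Wang, Q. and Phillips, P. C. B. (2009). Asymptotic theory for local time density estimation and nonparametric cointegrating regression. \emph{Econometric Theory} 25.
\end{thebibliography}
\end{document}
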